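\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\inD}{\rightarrow_{\mathcal L}}
\newcommand{\nopt}{n_{\mathrm{opt}}}
\newcommand{\Lmax}{\Lambda_{\max}}
\newcommand{\Lmin}{\Lambda_{\min}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\\}
\newcommand{\epf}{\hfill$\square$\medskip}

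\begin{document}

\title{A short proof of the sequential estimation theorem for covariate-adjusted response-adaptive designs\\
\vspace{5mm}
\large Running headline: A short proof for stopped CARA designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A covariate-adjusted response-adaptive (CARA) design randomizes each subject with probabilities that depend on the subject's covariates and on the current estimates of the treatment effects. Chang and Park (2011) stop such a trial once the confidence ellipsoid is small enough. They show that this procedure is asymptotically consistent and efficient, and that the allocation proportions keep their fixed sample size limits. We give a short proof of all six parts of their theorem, starting from the model and using only textbook facts. Efficiency is proved first, from a lower bound on the information that holds however poor the estimates are. It then makes the stopping time interchangeable with a non-random sample size, by orthogonality of martingale differences. The proof needs no last time variables, no Anscombe condition and none of the fixed sample size theory of CARA designs. It covers general link functions and responses with only two moments.

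\vspace{0.2in}
\noindent Key words: Asymptotic efficiency, covariate adjustment, martingale, quasi-likelihood, response-adaptive design, stopping time
\end{abstract}

\section{Introduction}

A clinical trial should treat its own subjects as well as possible, and it should enroll no more of them than its conclusions require. A covariate-adjusted response-adaptive (CARA) design serves the first aim, by favoring the treatment that currently looks best for the incoming subject. A stopping rule serves the second. When the two are combined, the observations are dependent and their number is random, so the usual large sample approximations need a new justification.

For non-random sample sizes, the asymptotic theory of CARA designs is due to Zhang, Hu, Cheung and Chan (2007). Designs with smaller variability were studied by Zhang and Hu (2009), and designs that also balance prognostic covariates by Tu and Hu (2026). Zhu and Hu (2010) treated the sequential monitoring of response-adaptive trials without covariates. Chang and Park (2011) brought the fixed-width method of Chow and Robbins (1965) to CARA designs, and a multiple-stage procedure followed in Park and Chang (2013). The main theorem of Chang and Park (2011) describes the stopping time, the stopped estimate and the stopped allocation proportions.

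Their proof, the only one we know of, rests on three bodies of theory. It takes strong consistency, asymptotic normality and two almost sure expansions from Zhang et al.\ (2007), whose arguments use the martingale law of the iterated logarithm. It passes to the random sample size by the theorem of Anscombe (1952), for which uniform continuity in probability (u.c.i.p.) has to be checked for martingales, for the estimate and for the allocation counts. Finally, it controls the expected sample size by the theorem of Chang (1999) that a certain last time, after which the estimate stays near the true parameter, has finite mean.

In this paper we prove the theorem without any of the three. The reasons are as follows.
\begin{enumerate}
\item Every value of the parameter gives every treatment a positive probability. So the information grows linearly \emph{whatever the estimates do}, and the expected sample size can be bounded before anything is known about them. This replaces the last time.
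\item The bound gives $E|\tau-n|=o(n)$, where $\tau$ is the sequential and $n$ the optimal sample size. Since $\tau$ is a stopping time, the martingales $W$ of the problem satisfy $E\|W_\tau-W_n\|^2\le C\,E|\tau-n|$. This replaces Anscombe's theorem and the u.c.i.p.\ arguments.
\item The same growth of information, inserted in an exact identity for the score, gives both the consistency and the linear expansion of the estimate. One application of the martingale central limit theorem then completes the proof.
\end{enumerate}

The individual devices have earlier sources. The inequality in the second point is a form of Wald's second identity (Chow, Robbins and Teicher 1965), and is a familiar way of changing the time index in martingale limit theory. Mean value forms of the score are standard for generalized linear models; for adaptive designs see Chen, Hu and Ying (1999), Chang (1999) and den Boer and Zwart (2014). Non-degeneracy of the information along an arbitrary sequence of estimates is used, for a different design, by Freise, Gaffke and Schwabe (2019). We retain the two-sided bound on the stopping time from Chow and Robbins (1965), and the decomposition of the allocation counts, with its harmonic weights, from Zhang et al.\ (2007). Our contribution is to arrange these into a short and complete argument.

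Section 2 describes the procedure and states the theorems. Section 3 checks the conditions for logistic and other models, and shows why the parameter space is taken to be compact. Section 4 is a brief discussion. The proofs are in the Appendix.

\section{Sequential Estimation of Treatment Effect}

We work in the framework of Zhang et al.\ (2007), which Chang and Park (2011) adopt. There are $K$ treatments. Subject $m$ has a covariate vector $\bxi_m\in\mathbb R^p$ and potential responses $\Y_m=(Y_{m,1},\ldots,Y_{m,K})'$. The assignment $\X_m=(X_{m,1},\ldots,X_{m,K})'$ has a one in the position of the treatment received and zeros elsewhere. Put $\N_n=(N_{n,1},\ldots,N_{n,K})'=\sum_{m\le n}\X_m$ and $\F_n=\sigma(\X_m,\Y_m,\bxi_m:m\le n)$. Each pair $(\Y_m,\bxi_m)$ is a copy of $(\Y,\bxi)$ independent of $\F_{m-1}$, and $\X_m$ is conditionally independent of $\Y_m$ given $\F_{m-1}$ and $\bxi_m$. The responses follow the generalized linear model
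\begin{equation}\label{model}
E[Y_k|\bxi]=\mu_k(\bxi'\theta_k),\qquad \operatorname{Var}(Y_k|\bxi)=v_k\big(\mu_k(\bxi'\theta_k)\big),
\end{equation}
where $\mu_k$ and $v_k$ are known functions, any scale factor being included in $v_k$, and $\theta_k\in\Theta_k\subset\mathbb R^p$. The $\theta_k$ are stacked into a column vector $\bth\in\Theta=\prod_k\Theta_k$.

Write $g_k=\dot\mu_k/v_k(\mu_k)$ and $w_k=g_k\dot\mu_k$, where a dot denotes the derivative. The log quasi-likelihood $Q_{n,k}$ of treatment $k$ is determined, up to a constant, by its gradient
\[
\ell_{n,k}(t)=\sum_{m=1}^nX_{m,k}\,g_k(\bxi_m't)\{Y_{m,k}-\mu_k(\bxi_m't)\}\bxi_m .
\]
The estimate $\hat\theta_{n,k}$ is any measurable maximizer of $Q_{n,k}$ over $\Theta_k$; it need not be unique. The trial begins with $m_0$ subjects on each treatment. For $m>Km_0$,
\begin{equation}\label{design}
P(X_{m,k}=1|\F_{m-1},\bxi_m)=\pi_k(\hat\bth_{m-1},\bxi_m),
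\end{equation}
where $(\pi_1,\ldots,\pi_K)$ is the allocation function. Let $\nu_k(\bt)=E\,\pi_k(\bt,\bxi)$ for $\bt\in\Theta$, and write $\bnu(\bt)=(\nu_1(\bt),\ldots,\nu_K(\bt))'$ and $\bnu=\bnu(\bth)$. The information matrices and their estimates are
\[
I_k=E[\pi_k(\bth,\bxi)w_k(\bxi'\theta_k)\bxi\bxi'],\qquad
\hat I_{n,k}=\frac1n\sum_{m=1}^nX_{m,k}\,w_k(\bxi_m'\hat\theta_{n,k})\bxi_m\bxi_m' .
\]
Set $V_k=I_k^{-1}$, $\V=\diag\{V_1,\ldots,V_K\}$ and $\hat\V_n=\diag\{\hat I_{n,1}^{-1},\ldots,\hat I_{n,K}^{-1}\}$. The extreme eigenvalues of a symmetric matrix are denoted by $\Lmax$ and $\Lmin$, with $\Lmax(\hat\V_n)=\infty$ if some $\hat I_{n,k}$ is singular.

Let $C_\alpha^2$ be the upper $\alpha$ point of the $\chi^2(pK)$ distribution, and fix $n_0\ge Km_0$. For a precision $\delta>0$, the stopping rule and the optimal sample size are
\begin{equation}\label{stop}
\tau_\delta=\inf\Big\{n\ge n_0:\ n\ge\frac{C_\alpha^2\Lmax(\hat\V_n)}{\delta^2}\Big\},\qquad
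\nopt=\Big\lceil\frac{C_\alpha^2\Lmax(\V)}{\delta^2}\Big\rceil .
\end{equation}
On stopping, one reports
\[
\hat R_\delta=\{\bt\in\Theta:\ \tau_\delta(\hat\bth_{\tau_\delta}-\bt)'\hat\V_{\tau_\delta}^{-1}(\hat\bth_{\tau_\delta}-\bt)\le C_\alpha^2\},
\]
a set of diameter at most $2\delta$. Let $R_\delta$ be the same set with $\V$ in place of $\hat\V_{\tau_\delta}$.

The covariates are assumed to satisfy $\sup_m\|\bxi_m\|<\infty$. As they are i.i.d., this says that the support $\Xi$ of $\bxi$ is compact. The remaining conditions, for each $k$, are these.
\begin{itemize}
\item[(C0)] $\Theta_k$ is compact, $\theta_k$ is an interior point, and $E[\bxi\bxi']$ is non-singular. On an open interval containing $\{x't:x\in\Xi,\ t\in\Theta_k\}$, the functions $\mu_k$ and $g_k$ are continuously differentiable, $\dot\mu_k\ne0$ and $v_k(\mu_k)>0$.
\item[(C1)] $\pi_1+\cdots+\pi_K=1$ and $0<\nu_k(\bth)<1$.
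\item[(C2)] For each $x$, the function $\pi_k(\cdot,x)$ is positive and continuous on $\Theta$. The function $\nu_k(\cdot)$ is differentiable at $\bth$.
\end{itemize}
Let $\D=\partial\bnu/\partial\bth$ be the $K\times pK$ Jacobian matrix at $\bth$, and put
\[
\bSig=\Sigma_1+2\Sigma_2,\qquad \Sigma_1=\diag\{\bnu\}-\bnu\bnu',\qquad
\Sigma_2=\D\V\D'=\sum_{k=1}^K\frac{\partial\bnu}{\partial\theta_k}V_k\Big(\frac{\partial\bnu}{\partial\theta_k}\Big)'.
\]

\begin{theorem}[Chang and Park 2011]\label{main}
Assume (C0)--(C2) and $\sup_m\|\bxi_m\|<\infty$. Then the following hold, all limits being taken as $\delta\to0$.
\begin{itemize}
\item[(i)] $P(\tau_\delta<\infty)=1$ for every $\delta$, and $\tau_\delta/\nopt\to1$ almost surely.
\item[(ii)] $\hat\bth_{\tau_\delta}\to\bth$ almost surely, $\sqrt{\tau_\delta}(\hat\bth_{\tau_\delta}-\bth)\inD N(\mathbf 0,\V)$, and both $P(\bth\in R_\delta)$ and $P(\bth\in\hat R_\delta)$ tend to $1-\alpha$.
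\item[(iii)] $E[\tau_\delta/\nopt]\to1$.
\item[(iv)] $\N_{\tau_\delta}/\tau_\delta\to\bnu$ almost surely.
\item[(v)] $N_{\tau_\delta,k|x}/N_{\tau_\delta|x}\to\pi_k(\bth,x)$ almost surely, for each $k$ and each $x$ with $P(\bxi=x)>0$.
\item[(vi)] $\sqrt{\tau_\delta}(\N_{\tau_\delta}/\tau_\delta-\bnu)\inD N(\mathbf 0,\bSig)$.
\end{itemize}
Here $N_{n,k|x}=\sum_{m\le n}X_{m,k}1\{\bxi_m=x\}$ and $N_{n|x}=\sum_kN_{n,k|x}$.
\end{theorem}

Parts (i) to (iii) say that the nominal coverage is reached with, to first order, as few subjects as if $\V$ were known. Parts (iv) to (vi) say that stopping does not disturb the allocation. In (v), the ratio is almost surely $0/0$ if $P(\bxi=x)=0$.

\begin{remark}\rm
Chang and Park leave their regularity conditions unspecified, and (C0) makes them explicit. It requires neither a canonical link nor a concave quasi-likelihood, and no moments are needed beyond (\ref{model}). Non-singularity of $E[\bxi\bxi']$ is necessary for $\V$ to exist. They introduce $\Theta$ as a bounded set and use its compactness in proving (iii); Section \ref{sec:compact} shows that (iii) can fail without it. Our (C2) is weaker than theirs, which asks for a remainder $o(\|\bt-\bth\|^{1+\zeta})$, with $\zeta>0$, in the expansion of $\nu_k$. Remark \ref{rem:other} in the Appendix covers estimates defined as roots of $\ell_{n,k}$, and other estimates of $\V$.
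\end{remark}

\subsection{Subset of parameters}

The same proof gives the companion result for contrasts. Let $H$ be a $pK\times h$ matrix of rank $h\ge1$, and put $\bga=H'\bth$ and $\hat\bga_n=H'\hat\bth_n$. Define the stopping time, the optimal sample size and the confidence sets for $\bga$ as above, with $H'\hat\V_nH$, $H'\V H$ and $\chi^2(h)$ in place of $\hat\V_n$, $\V$ and $\chi^2(pK)$.

\begin{theorem}[Chang and Park 2011]\label{subset}
Under the conditions of Theorem \ref{main}, statements (i) to (vi) hold for this procedure, with $\hat\bga$, $\bga$ and $H'\V H$ replacing $\hat\bth$, $\bth$ and $\V$ in (ii).
\end{theorem}

\section{Examples}

\subsection{Application to Logistic Models}

For logistic regression, $\mu_k(s)=e^s/(1+e^s)$ and $v_k(\mu)=\mu(1-\mu)$. Then $g_k\equiv1$ and $w_k=\mu_k(1-\mu_k)$, so the conditions on the link hold on the whole line, and $\hat I_{n,k}$ is the matrix used in Section 3.2 of Chang and Park (2011). The conditions also hold on the whole line for linear and Poisson log-linear regression, and for binary responses with the probit or complementary log-log link. With bounded covariates, an allocation function satisfying (C1) and (C2) is $\pi_k(\bt,x)=e^{x't_k}/\sum_je^{x't_j}$.

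\subsection{A Non-compact Parameter Space}\label{sec:compact}

Take $K=2$, $p=1$, $\bxi\equiv1$, $m_0=1$, $\mu_k(s)=s$ and $v_k\equiv1/12$, with independent responses uniform on $(0,1)$. Let $\Theta_k=(0,1)$ and $\pi_1(\bt,x)=t_1=1-\pi_2(\bt,x)$. The estimates are sample means, and every condition holds except that $\Theta$ is not closed. If $U$ is the first response to treatment 1, then for $n\ge2$,
\[
P(N_{n,1}=1)=E(1-U)^{n-2}=\frac1{n-1}.
\]
On this event, $\Lmax(\hat\V_j)\ge j/12$ for $2\le j\le n$. So if $\delta^2<C_\alpha^2/12$, then $P(\tau_\delta>n)\ge1/(n-1)$ and $E\tau_\delta=\infty$. The same calculation, with $1$ in place of $12$, applies to standard normal responses with $\Theta_k=\mathbb R$ and $\pi_1(\bt,x)=\Phi(t_1)$, where $\Phi$ is their distribution function. Thus compactness cannot simply be dropped from (iii), whatever the method of proof.

\section{Discussion}

The proof is short mainly because of its order. Chang and Park obtain the limit laws first and then treat efficiency as a separate problem, through the time the estimate takes to settle. But the length of the trial is governed by the accumulated information, which grows linearly whether or not the estimate has settled. Efficiency is therefore the easier statement, and it supplies the bound that carries the limit laws to the stopping time.

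A little more comes out at no cost. Lemma \ref{lem:clt} gives the joint limit law of the estimate and the allocation proportions, with cross-covariance $\D\V$, and it does not depend on the form of the stopping rule. Like the original theorem, the argument concerns allocation rules of the form (\ref{design}). It does not address rules whose tuning parameters change during the trial, such as those in the simulations of Chang and Park.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

We use three standard facts about martingale differences with respect to $(\F_m)$.
\begin{itemize}
\item \emph{Strong law} (Hall and Heyde 1980, Theorem 2.18). If $\sup_mEd_m^2<\infty$, then $n^{-1}\sum_{m\le n}d_m\to0$ almost surely.
\item \emph{Azuma's inequality} (Azuma 1967). If $|d_m|\le L$ for all $m$, then for $\eta>0$, $P(|\sum_{m\le n}d_m|\ge n\eta)\le2\exp\{-n\eta^2/(2L^2)\}$.
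\item \emph{Central limit theorem} (Hall and Heyde 1980, Corollary 3.1, with the Cram\'er--Wold device). For each $n$, let $d_{n,1},\ldots,d_{n,n}$ be square integrable vector martingale differences. Suppose that $\sum_iE[d_{n,i}d_{n,i}'|\F_{i-1}]$ tends in probability to a constant matrix $\Gamma$, and that $\sum_iE[\|d_{n,i}\|^2;\|d_{n,i}\|>\eta]\to0$ for every $\eta>0$. Then $\sum_id_{n,i}\inD N(\mathbf 0,\Gamma)$.
\end{itemize}

By (\ref{design}), for $m>Km_0$ and every bounded measurable $f$ on $\Xi$,
\begin{equation}\label{cond}
E[X_{m,k}f(\bxi_m)|\F_{m-1}]=\int\pi_k(\hat\bth_{m-1},x)f(x)\,P(\bxi\in dx).
\end{equation}
Given $\F_{m-1}$, $\bxi_m$ and $\X_m$, the error $\varepsilon_{m,k}=Y_{m,k}-\mu_k(\bxi_m'\theta_k)$ has mean zero and the variance in (\ref{model}), which is bounded. Let
\[
S_{n,k}=\ell_{n,k}(\theta_k)=\sum_{m=1}^nX_{m,k}\,g_k(\bxi_m'\theta_k)\,\varepsilon_{m,k}\,\bxi_m,\qquad
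\M_n=\sum_{m=1}^n\big(\X_m-E[\X_m|\F_{m-1}]\big),
\]
and stack the $S_{n,k}$ into $\bS_n$. Both $W=\bS$ and $W=\M$ are martingales, and their differences satisfy $E[\|\Delta W_m\|^2|\F_{m-1}]\le C$ for a constant $C$.

For a continuously differentiable function $f$, write $f[r,s]=\{f(r)-f(s)\}/(r-s)$, with $f[s,s]=\dot f(s)$. This is continuous in $(r,s)$. Let $\mathcal J_k$ be the smallest interval containing $\{x't:x\in\Xi,\ t\in\Theta_k\}$. It is compact, and on it $g_k$ and $\dot\mu_k$ have the same constant sign. Hence there is a $\rho>0$ such that, for all $k$ and all $r,s\in\mathcal J_k$,
\begin{equation}\label{rho}
g_k(r)\mu_k[r,s]\ge\rho,\qquad\text{and in particular}\quad w_k(s)=g_k(s)\mu_k[s,s]\ge\rho .
\end{equation}

\subsection{Growth of information}

The first lemma uses nothing about the estimates except that they lie in $\Theta$.

\begin{lemma}\label{lem:info}
Let $A_{n,k}=n^{-1}\sum_{m\le n}X_{m,k}\bxi_m\bxi_m'$. There are constants $a,b>0$ such that
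\[
\sum_nP\{\Lmin(A_{n,k})<a\}<\infty\ \text{ for each }k,\qquad\sum_nP\{\Lmax(\hat\V_n)>b\}<\infty .
\]
\end{lemma}

\pf{Lemma \ref{lem:info}}
The matrix $E[\pi_k(\bt,\bxi)\bxi\bxi']$ is positive definite and, by dominated convergence, continuous in $\bt$. Since $\Theta$ is compact, its eigenvalues are at least some $3a>0$ for all $\bt$ and $k$. By (\ref{cond}), the eigenvalues of $\bar A_{n,k}=n^{-1}\sum_{m\le n}E[X_{m,k}\bxi_m\bxi_m'|\F_{m-1}]$ are at least $2a$ once $n\ge3Km_0$. Then $\Lmin(A_{n,k})<a$ forces some entry of $A_{n,k}-\bar A_{n,k}$ to exceed $a/p$ in absolute value. Each entry is an average of bounded martingale differences, so by Azuma's inequality this has exponentially small probability. Finally, $\Lmin(\hat I_{n,k})\ge\rho\Lmin(A_{n,k})$ by (\ref{rho}), so we may take $b=1/(a\rho)$.
\epf

\subsection{An identity for the score}

\begin{lemma}\label{lem:est}
Almost surely, $\hat\bth_n\to\bth$, $\hat\V_n\to\V$ and
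\begin{equation}\label{lin}
\hat\bth_n-\bth=\{\V+o(1)\}\,\bS_n/n .
\end{equation}
Moreover, for each bounded measurable $f$ on $\Xi$,
\begin{equation}\label{lln}
\frac1n\sum_{m=1}^nX_{m,k}f(\bxi_m)\to E[\pi_k(\bth,\bxi)f(\bxi)]\quad\text{almost surely.}
\end{equation}
\end{lemma}

\pf{Lemma \ref{lem:est}}
Fix $k$ and let $\mathcal T$ be the convex hull of $\Theta_k$. For $t\in\mathcal T$, the numbers $r=\bxi_m't$ and $s=\bxi_m'\theta_k$ lie in $\mathcal J_k$, and
\[
g_k(r)\{Y_{m,k}-\mu_k(r)\}=g_k(s)\varepsilon_{m,k}-\big\{g_k(r)\mu_k[r,s]-\varepsilon_{m,k}\,g_k[r,s]\big\}(r-s).
\]
Multiplying by $X_{m,k}\bxi_m$ and summing gives the exact identity
\begin{equation}\label{identity}
\ell_{n,k}(t)=S_{n,k}-n\{J_n(t)-B_n(t)\}(t-\theta_k),
\end{equation}
where
\begin{align*}
J_n(t)&=\frac1n\sum_{m=1}^nX_{m,k}\,g_k(\bxi_m't)\,\mu_k[\bxi_m't,\bxi_m'\theta_k]\,\bxi_m\bxi_m',\\
B_n(t)&=\frac1n\sum_{m=1}^nX_{m,k}\,\varepsilon_{m,k}\,g_k[\bxi_m't,\bxi_m'\theta_k]\,\bxi_m\bxi_m' .
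\end{align*}

For a canonical link, $B_n=0$. In general, $B_n\to0$ uniformly on $\mathcal T$, almost surely. Indeed, each entry has the form $n^{-1}\sum_mX_{m,k}\varepsilon_{m,k}F(t,\bxi_m)$ with $F$ continuous on the compact set $\mathcal T\times\Xi$. If $F$ is a polynomial, apply the strong law to each monomial. Otherwise, approximate $F$ uniformly within $\eta$ by a polynomial. This changes the average by at most $\eta\,n^{-1}\sum_m|\varepsilon_{m,k}|$, which tends to $\eta E|\varepsilon_{1,k}|$. Now let $\eta\to0$ along a sequence.

By (\ref{rho}), $\Lmin(J_n(t))\ge\rho\Lmin(A_{n,k})$. So Lemma \ref{lem:info} and the Borel--Cantelli lemma show that, almost surely for all large $n$,
\begin{equation}\label{kappa}
\Lmin\{J_n(t)-B_n(t)\}\ge\kappa:=a\rho/2\qquad\text{for every }t\in\mathcal T .
\end{equation}
For such $n$, put $u=\hat\theta_{n,k}-\theta_k$. By (\ref{identity}) and (\ref{kappa}),
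\[
0\le Q_{n,k}(\hat\theta_{n,k})-Q_{n,k}(\theta_k)=\int_0^1u'\ell_{n,k}(\theta_k+zu)\,dz\le\|u\|\,\|S_{n,k}\|-\tfrac12n\kappa\|u\|^2 .
\]
Thus $\|u\|\le2\|S_{n,k}\|/(n\kappa)$, which tends to zero by the strong law. Hence $\hat\bth_n\to\bth$.

By dominated convergence, the right side of (\ref{cond}) now tends to $E[\pi_k(\bth,\bxi)f(\bxi)]$, and the strong law gives (\ref{lln}). In particular, $J_n(\theta_k)\to I_k$. Since $g_k(r)\mu_k[r,s]$ is uniformly continuous on $\mathcal J_k^2$, both $\hat I_{n,k}$ and $J_n(\hat\theta_{n,k})$ differ from $J_n(\theta_k)$ by $o(1)$. So $\hat\V_n\to\V$. Finally, $\hat\theta_{n,k}$ is eventually interior to $\Theta_k$, so that $\ell_{n,k}(\hat\theta_{n,k})=0$. Then (\ref{identity}) reads $S_{n,k}=n\{I_k+o(1)\}(\hat\theta_{n,k}-\theta_k)$, which gives (\ref{lin}).
\epf

\subsection{Normal limits at a stopping time}

\begin{lemma}\label{lem:clt}
Let $\tau=\tau(\delta)\ge1$ be stopping times of $(\F_m)$, and let $n=n(\delta)$ be integers such that $n\to\infty$ and $E|\tau-n|=o(n)$ as $\delta\to0$. Then
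\[
\sqrt\tau\begin{pmatrix}\hat\bth_\tau-\bth\\ \N_\tau/\tau-\bnu\end{pmatrix}\inD N(\mathbf 0,\Gamma),\qquad
\Gamma=\begin{pmatrix}\V&\V\D'\\ \D\V&\bSig\end{pmatrix}.
\]
\end{lemma}

\pf{Lemma \ref{lem:clt}}
We first replace $\tau$ by $n$. For $W=\bS$ or $W=\M$,
\[
W_\tau-W_n=\sum_{m\ge1}\big(1\{m\le\tau\}-1\{m\le n\}\big)\Delta W_m .
\]
The $m$th coefficient is $\F_{m-1}$-measurable, so the terms are orthogonal. The squares of the coefficients add up to $|\tau-n|$. By Fatou's lemma,
\begin{equation}\label{wald}
E\|W_\tau-W_n\|^2\le C\,E|\tau-n|=o(n).
\end{equation}
Also $E\|\bS_m\|\le\sqrt{Cm}$ for all $m$, and $\tau/n\to1$ in probability. So (\ref{lin}) yields
\begin{equation}\label{first}
\tau(\hat\bth_\tau-\bth)=\V\bS_n+o_P(\sqrt n).
\end{equation}

Next, $\N_\tau-\tau\bnu=\M_\tau+\sum_{m=0}^{\tau-1}\mathbf r_m$, where $\mathbf r_m=E[\X_{m+1}|\F_m]-\bnu$. For $m\ge Km_0$ we have $\mathbf r_m=\bnu(\hat\bth_m)-\bnu$. By (C2) and (\ref{lin}), $\mathbf r_m=\D\V\bS_m/m+o(\|\bS_m\|/m)$ almost surely. So for $0<\eta<1/2$ there is a finite random variable $Z_\eta$, not depending on $\delta$, such that on the event $|\tau-n|\le\eta n$,
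\[
\Big\|\sum_{m=0}^{\tau-1}\mathbf r_m-\D\V\sum_{m=1}^{n-1}\frac{\bS_m}m\Big\|
\le Z_\eta+\eta\sum_{m=1}^{2n}\frac{\|\bS_m\|}m+\|\D\V\|\sum_{|m-n|\le\eta n}\frac{\|\bS_m\|}m .
\]
This event has probability tending to one. The last two terms have expectation at most $C_1(\eta\sqrt n+1)$, with $C_1$ free of $\eta$ and $n$. As $\eta$ is arbitrary, Markov's inequality shows that the left side is $o_P(\sqrt n)$. Using (\ref{wald}) for $\M$ and changing the order of summation, we obtain
\begin{equation}\label{second}
\N_\tau-\tau\bnu=\M_n+\D\V\sum_{i=1}^n\omega_{n,i}\Delta\bS_i+o_P(\sqrt n),\qquad\omega_{n,i}=\sum_{m=i}^{n-1}\frac1m .
\end{equation}

By (\ref{first}) and (\ref{second}), it remains to show that $\sum_{i\le n}d_{n,i}\inD N(\mathbf 0,\Gamma)$, where
\[
d_{n,i}=\frac1{\sqrt n}\begin{pmatrix}\V\Delta\bS_i\\ \Delta\M_i+\omega_{n,i}\D\V\Delta\bS_i\end{pmatrix}.
\]
The weights satisfy $0\le\omega_{n,i}\le1+\log n$ and
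\begin{equation}\label{weights}
\sum_i\omega_{n,i}=n-1,\qquad\sum_i\omega_{n,i}^2=\sum_{l,m=1}^{n-1}\frac{\min(l,m)}{lm}=\sum_{m=1}^{n-1}\frac{2m-1}m\sim2n .
\end{equation}
We have $E[\Delta\M_i\Delta\bS_i'|\F_{i-1}]=0$, because the errors are centered given $\F_{i-1}$, $\bxi_i$ and $\X_i$. Since $X_{i,k}X_{i,l}=0$ for $k\ne l$ and $g_k^2v_k(\mu_k)=w_k$, equation (\ref{cond}) and $\hat\bth_i\to\bth$ give, almost surely,
\[
E[\Delta\bS_i\Delta\bS_i'|\F_{i-1}]\to\V^{-1},\qquad E[\Delta\M_i\Delta\M_i'|\F_{i-1}]\to\Sigma_1 .
\]
By (\ref{weights}) and Toeplitz's lemma on weighted averages, $\sum_iE[d_{n,i}d_{n,i}'|\F_{i-1}]\to\Gamma$ almost surely. Lastly, $\|d_{n,i}\|\le(1+\omega_{n,i})U_i/\sqrt n$, where $U_i=C_2(1+\sum_k|\varepsilon_{i,k}|)$ for a constant $C_2$. The $U_i$ are identically distributed and square integrable, so for each $\eta>0$,
\[
\sum_iE\big[\|d_{n,i}\|^2;\|d_{n,i}\|>\eta\big]\le\frac1n\sum_i(1+\omega_{n,i})^2\;E\Big[U_1^2;\,U_1>\frac{\eta\sqrt n}{2+\log n}\Big]\to0 .
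\]
The central limit theorem now applies.
\epf

\pf{Theorem \ref{main}}
Write $\tau=\tau_\delta$, $c=C_\alpha^2/\delta^2$, $\lambda_n=\Lmax(\hat\V_n)$ and $\lambda=\Lmax(\V)$, so that $\nopt=\lceil c\lambda\rceil$. Each $\lambda_n$ is positive, and $\lambda_n\to\lambda\in(0,\infty)$ almost surely by Lemma \ref{lem:est}. Hence $\tau<\infty$, and $\tau\ge c\inf_n\lambda_n\to\infty$. Once $\tau>n_0$, the definition (\ref{stop}) gives $c\lambda_\tau\le\tau<1+c\lambda_{\tau-1}$. This proves (i).

Since $\tau\to\infty$, almost sure limits in $n$ also hold along $\tau$. So Lemma \ref{lem:est} gives $\hat\bth_\tau\to\bth$, and (\ref{lln}) with $f=1$ gives (iv). With $f$ the indicator of $\{x\}$, it gives $N_{\tau,k|x}/\tau\to\pi_k(\bth,x)P(\bxi=x)$. Dividing by the sum over $k$ proves (v).

For (iii), take $b$ from Lemma \ref{lem:info}, increased if necessary so that $b\ge\lambda$, and let $n_1=\max(n_0,\lceil bc\rceil)$. If $n\ge n_1$, then $\tau>n$ implies $\lambda_n>n/c\ge b$. Therefore
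\[
E(\tau-n_1)^+=\sum_{n\ge n_1}P(\tau>n)\le\sum_{n\ge1}P(\lambda_n>b),
\]
a finite bound that does not depend on $\delta$. Also, $\min(\tau,n_1)/\nopt$ is uniformly bounded and tends to one by (i). Since $\tau=\min(\tau,n_1)+(\tau-n_1)^+$, we get $E|\tau-\nopt|=o(\nopt)$, which proves (iii).

This is also the hypothesis of Lemma \ref{lem:clt}, which gives (vi) and the normal limit in (ii). As $\hat\V_\tau\to\V$, the quadratic forms defining $R_\delta$ and $\hat R_\delta$, evaluated at $\bth$, both converge in law to $\chi^2(pK)$. This completes (ii).
\epf

\pf{Theorem \ref{subset}}
Let $\lambda_n=\Lmax(H'\hat\V_nH)$, taken to be infinite if some $\hat I_{n,k}$ is singular. It is positive and tends to $\Lmax(H'\V H)>0$. As Chang and Park observe, $\lambda_n\le\Lmax(H'H)\Lmax(\hat\V_n)$. So Lemma \ref{lem:info} gives $\sum_nP(\lambda_n>b)<\infty$ for some $b$. The preceding proof used nothing else about $\lambda_n$. Multiplying the limit in Lemma \ref{lem:clt} by $H'$ gives the normal limit of $\hat\bga_\tau$, and hence the $\chi^2(h)$ limits of the quadratic forms.
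\epf

\begin{remark}\label{rem:other}\rm
(a) One may instead take $\hat\theta_{n,k}$ to be any measurably chosen root of $\ell_{n,k}$ in $\Theta_k$, and any point of $\Theta_k$ when there is none. The proof of (\ref{kappa}) is unchanged. So the maximizer of $Q_{n,k}$ is still eventually interior, and a root exists. By (\ref{identity}) and (\ref{kappa}), every root in $\Theta_k$ lies within $\|S_{n,k}\|/(n\kappa)$ of $\theta_k$, and the proof continues as before.

(b) All parts of Theorem \ref{main} except (iii) hold for any adapted, positive definite and strongly consistent $\hat\V_n$. To see this, apply Lemma \ref{lem:clt} to $\min(\tau_\delta,2\nopt)$. It meets the hypothesis by (i) and bounded convergence, and it equals $\tau_\delta$ with probability tending to one. Part (iii) holds as well if $\sum_nP\{\Lmax(\hat\V_n)>b\}<\infty$ for some $b$.
\end{remark}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
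\item Anscombe, F. J. (1952). Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.} 48, 600--607.
\item Azuma, K. (1967). Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.} 19, 357--367.
\item Chang, Y.-c. I. (1999). Strong consistency of maximum quasi-likelihood estimate in generalized linear models via a last time. \emph{Statist. Probab. Lett.} 45, 237--246.
\item Chang, Y.-c. I. and E. Park (2011). Sequential estimation for covariate-adjusted response-adaptive designs. arXiv:1106.3814.
\item Chen, K., I. Hu and Z. Ying (1999). Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. \emph{Ann. Statist.} 27, 1155--1163.
\item Chow, Y. S. and H. Robbins (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 457--462.
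\item Chow, Y. S., H. Robbins and H. Teicher (1965). Moments of randomly stopped sums. \emph{Ann. Math. Statist.} 36, 789--799.
\item den Boer, A. V. and B. Zwart (2014). Mean square convergence rates for maximum quasi-likelihood estimators. \emph{Stoch. Syst.} 4, 375--403.
\item Freise, F., N. Gaffke and R. Schwabe (2019). The adaptive Wynn-algorithm in generalized linear models with univariate response. arXiv:1907.02708.
\item Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. New York: Academic Press.
\item Park, E. and Y.-c. I. Chang (2013). Multiple-stage sampling procedure for covariate-adjusted response-adaptive designs. \emph{Stat. Methods Med. Res.}, published online, doi:10.1177/0962280213490091.
\item Tu, F. and F. Hu (2026). On the theory of covariate-adjusted response-adaptive designs in precision medicine. arXiv:2612.21358.
\item Zhang, L.-X. and F. Hu (2009). A new family of covariate-adjusted response adaptive designs and their asymptotic properties. arXiv:0812.3691.
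\item Zhang, L.-X., F. Hu, S. H. Cheung and W. S. Chan (2007). Asymptotic properties of covariate-adjusted response-adaptive designs. \emph{Ann. Statist.} 35, 1166--1182.
\item Zhu, H. and F. Hu (2010). Sequential monitoring of response-adaptive randomized clinical trials. arXiv:1010.3901.
\end{list}

\end{document}
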